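# A Short Proof of the Efficiency of Second-order Targeted Minimum Loss-based Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carone, Díaz and van der Laan introduced a kernel-based second-order targeted minimum loss-based estimator (2-TMLE) of a counterfactual mean. Their main theorem states that it is efficient when a third-order remainder and a smoothing bias are negligible and the bandwidth satisfies $nh^{2d}\to\infty$. We give a short proof under the same bandwidth condition. Up to its diagonal, the second-order score is an average of sample-split scores, and each of these is controlled by a first-order maximal inequality. The argument uses no Hoeffding decomposition, no multivariate integration by parts and no derivative of the kernel. The smoothness hypothesis of the original statement has two readings. We prove the theorem under the reading its original proof uses. Under the other, we show that its third-order assertion is false and give a necessary and sufficient replacement.

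## 1 Introduction

### 1.1 Motivation

A targeted minimum loss-based estimator is efficient when a second-order remainder is $o_P(n^{-1/2})$. The 2-TMLE of Carone et al. [2014] solves one more score equation in order to replace this remainder by one of third order. The additional score is a V-statistic. Its kernel grows as the bandwidth shrinks, and it involves nuisance estimators fitted on the same observations. The difficulty is to show that this statistic is within $o_P(n^{-1/2})$ of its population counterpart.

Theorems 1 and 2 of Carone et al. [2014] are templates that take this as a hypothesis. They insert the two score equations into an assumed expansion to obtain

$$\psi_n^*-\psi_0=(P_n-P_0)D^{(1)*}(P_n^*)+\tfrac12(P_n^2-P_0^2)D^{(2)}_{h_n}(P_n^*)+B_n+R_3 .$$

The last three terms are assumed negligible, and the first is handled by equicontinuity on a Donsker class. Their Theorem 3 is the result in which the hypotheses are verified for an actual estimator. It is the main theorem that we prove here.

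### 1.2 Review of earlier work

The 2-TMLE builds on the higher-order influence functions of Robins et al. [2008, 2009]. The original proof separates the V-statistic into two projections and a degenerate part. It bounds the variation norms of the projections, treats the degenerate part with the integration-by-parts inequality of Gill et al. [1995], and then estimates the variation norm of $(w_1,w_2)\mapsto h^{-d}K((w_1-w_2)/h)$.

That last norm is asserted to be $O(h^{-d})$, but its order is $h^{-2d}$. For $d=1$, for instance, the mixed variation on the unit square is

$$\iint h^{-3}\,|K''((w_1-w_2)/h)|\,dw_1dw_2\sim h^{-2}\int|K''| .$$

The original argument therefore needs $nh^{4d}\to\infty$, which is stronger than the stated condition.

Díaz et al. [2016] restate the theorem for missing outcomes, and Wang and van der Laan [2026] review the estimator. Van der Laan et al. [2021] study a different higher-order TMLE. We know of no later simplification of the proof.

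Our tools are classical. Writing a U-statistic as an average of simpler statistics goes back to Hoeffding [1963]. Averaging over two-block partitions and then conditioning on one block is the standard decoupling device (e.g., de la Peña and Giné, 1999; Vershynin, 2018, Section 6.1). In related causal problems, Doss et al. [2022] control V-process remainders with inequalities for degenerate U-processes, and McClean et al. [2024] build sample splits into the estimator. Our Lemma 1 is a corollary of van der Vaart and Wellner [2011], and a similar bound for transformed nuisance classes appears in van der Laan et al. [2024].

### 1.3 Contributions and outline

We use the fact that the nuisance functions enter the second-order score through only one of its two arguments. After a sample split, the other argument merely supplies two kernel smoothers, and these are fixed by conditioning. The split occurs only in the proof. Its price is the diagonal of the V-statistic, which is $O(1/(nh^d))$. This bound is $o(n^{-1/2})$ exactly when $nh^{2d}\to\infty$.

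Section 2 defines the estimator. Sections 3.1 and 3.2 state the theorems and the two lemmas that prove them. Sections 3.3 and 3.4, on which the main proof does not depend, treat boundary effects and data-dependent bandwidths. Section 4 concludes, and the proofs are in the Appendix.

## 2 Overview of the second-order TMLE

### 2.1 The estimator

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with $A\in\{0,1\}$ and $Y\in[0,1]$. The covariate $W\in\mathbb R^d$ has compact support $S$ and Lebesgue density $q_0$. Set

$$Q_0(w):=E(Y\mid A=1,W=w),\qquad g_0(w):=P_0(A=1\mid W=w),\qquad p_0:=g_0q_0 .$$

The target is $\psi_0:=P_0Q_0$. We write $P_n$ for the empirical distribution and $\|\cdot\|$ for the $L^2(P_0)$-norm. Our $(Q,g,q)$ is the $(\bar Q,\bar g,Q_W)$ of Carone et al. [2014].

For a triple $\eta=(Q,g,q)$ and a smoothing kernel $k_n$, define

$$
\begin{aligned}
\varphi_\eta(o)&:=Q(w)+\frac{a\,[y-Q(w)]}{g(w)},\\
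D_\eta(o_1,o_2)&:=k_n(w_1,w_2)\,\frac{a_1[y_1-Q(w_1)]}{g(w_1)^2q(w_1)}\,[g(w_1)-a_2].
\end{aligned}
$$

Let $\varphi_0$ be $\varphi_\eta$ at the true triple, so that $D^*:=\varphi_0-\psi_0$ is the efficient influence function. For the convolution kernel $k_n(w,w')=h_n^{-d}K((w-w')/h_n)$, the function $2D_\eta$ is the approximate second-order gradient of Carone et al. [2014].

The 2-TMLE starts from estimators of the three nuisance functions and updates the outcome regression by a logistic regression on two covariates. This gives $\eta_n=(Q_n^*,g_n,q_n)$ and the estimate $\psi_n^*:=P_nQ_n^*$. We use only that $0\le Q_n^*\le1$ and that, with probability tending to one, the two score equations hold. They can be written as

$$\psi_n^*=P_n\varphi_{\eta_n},\qquad P_n^2D_{\eta_n}=0. \tag{2.1}$$

### 2.2 Remainder terms

Let $\mathcal K_nf(w):=\int k_n(w,w')f(w')\,dw'$, and define

$$
\begin{aligned}
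R_2(\eta)&:=P_0\Big[\frac{g-g_0}{g}(Q-Q_0)\Big],\\
R_3(\eta)&:=P_0\Big[\Big(1-\frac{g_0q_0}{gq}\Big)\frac{g-g_0}{g}(Q-Q_0)\Big],\\
B_n(\eta)&:=P_0\Big[\frac{g_0(Q_0-Q)}{g^2q}\big\{g(\mathcal K_nq_0-q_0)-(\mathcal K_np_0-p_0)\big\}\Big].
\end{aligned}
$$

Conditioning on the covariates gives

$$P_0\varphi_\eta=\psi_0+R_2(\eta), \tag{2.2}$$

$$P_0^2D_\eta=P_0\Big[\frac{g_0(Q_0-Q)}{g^2q}\,(g\,\mathcal K_nq_0-\mathcal K_np_0)\Big]=R_3(\eta)-R_2(\eta)+B_n(\eta). \tag{2.3}$$

The last equality uses $gq_0-p_0=q_0(g-g_0)$. If $g$ and $q$ are bounded below by a positive constant, the Cauchy–Schwarz inequality gives

$$|B_n(\eta)|\le C\beta_n\|Q-Q_0\|,\qquad \beta_n:=\|\mathcal K_nq_0-q_0\|+\|\mathcal K_np_0-p_0\|. \tag{2.4}$$

Throughout, $C$ and $C_\varepsilon$ denote constants that do not depend on $n$ or $\eta$ and may change from line to line.

## 3 Inference using the second-order TMLE

### 3.1 Asymptotic linearity and efficiency

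As in Gill et al. [1995], the uniform sectional variation norm of a right-continuous function is the largest of its supremum norm and the variations of its sections. We take it over a fixed box containing $S$. The bandwidth is deterministic until Section 3.4.

**Theorem 1.** *Suppose that, for some constants $0<\delta\le1\le M$,*

1. *$\|Q_n^*-Q_0\|+\|g_n-g_0\|=o_P(1)$;*
2. *$g_0\ge\delta$ and, with probability tending to one, $g_n\ge\delta$ and $q_n\ge\delta$ on $S$;*
3. *with probability tending to one, $Q_n^*$, $g_n$ and $q_n$ have uniform sectional variation norm at most $M$;*
4. *$q_0\le M$ and $|k_n(w,w')|\le Mh_n^{-d}\,1\{|w-w'|\le Mh_n\}$, where $nh_n^{2d}\to\infty$.*

*Then*

$$\psi_n^*-\psi_0=P_nD^*+R_2(\eta_n)+o_P(n^{-1/2}). \tag{3.1}$$

*If also $\beta_n\to0$, then*

$$R_2(\eta_n)=R_3(\eta_n)+B_n(\eta_n)+o_P(n^{-1/2}). \tag{3.2}$$

Smoothness serves only to bound $\beta_n$. For an integer $m\ge0$, consider the following condition.

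**(S)** The kernel is $k_n(w,w')=h_n^{-d}K((w-w')/h_n)$, where $K$ is bounded, is compactly supported, integrates to one, and has vanishing moments of orders $1,\dots,m$. The functions $g_0$ and $q_0$ are $m+1$ times continuously differentiable on $\mathbb R^d$.

**Theorem 2.** *Suppose that conditions 1–4 and (S) hold, together with either of*

*5a. $R_2(\eta_n)=o_P(n^{-1/2})$;*

*5b. $R_3(\eta_n)=o_P(n^{-1/2})$ and $h_n^{m+1}\|Q_n^*-Q_0\|=o_P(n^{-1/2})$.*

*Then $\psi_n^*-\psi_0=P_nD^*+o_P(n^{-1/2})$, so that $\psi_n^*$ is asymptotically linear and efficient. Under 5a, condition (S) can be omitted. Under 5b, it can be replaced by $\beta_n=O(h_n^{m+1})$.*

This contains Theorem 3 of Carone et al. [2014], with differentiability understood as in (S). Their Taylor expansion over the whole kernel window requires this reading, and Section 3.3 discusses the alternative.

Their hypotheses imply conditions 1–4 under either reading. A differentiable, compactly supported $K$ is bounded. Their assumption $\|q_n-q_0\|=o_P(1)$, together with $q_n\le M$, forces $q_0\le M$ almost everywhere. Theorem 2 makes no other use of the consistency of $q_n$ or of their $2d$ derivatives of $K$.

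### 3.2 Control of the stochastic terms

Let $\mathcal V$ be the class of distribution functions $w\mapsto\mu\{x:x\le w\}$ of signed measures on $\mathbb R^d$ with total variation at most $2^dM$. We use two standard facts.

- A right-continuous function of bounded variation on a box is the distribution function of a signed measure on that box. The total variation of the measure is the absolute value of the function at the lower corner, plus its Vitali variations on the $2^d-1$ faces through that corner [Aistleitner and Dick, 2015, Theorem 3]. Hence the functions in condition 3 agree on $S$ with members of $\mathcal V$.
- If $\mathcal G$ lies in the pointwise sequential closure of the symmetric convex hull of a uniformly bounded VC class, then for some $C$ and some $\alpha<2$,

  $$\sup_\nu\log N(\varepsilon,\mathcal G,L^2(\nu))\le C\varepsilon^{-\alpha},\qquad0<\varepsilon\le1. \tag{E}$$

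  Here $N$ is the covering number and $\nu$ ranges over probability measures [van der Vaart and Wellner, 1996, Theorem 2.6.9 and Corollary 2.6.12]. Orthants form a VC class, so $\mathcal V$ satisfies (E).

Let $\mathcal H$ consist of triples from $\mathcal V$, truncated coordinatewise to take values in $T:=[0,1]\times[\delta,M]^2$. This class satisfies (E) and is invariant under translations of $w$. For a positive sequence $\tau_n\to0$, put

$$\mathcal H_n:=\{\eta\in\mathcal H:\|Q-Q_0\|+\|g-g_0\|<\tau_n\}.$$

Suprema over these classes can be restricted to finitely supported measures with rational atoms and masses, by pointwise approximation. They are therefore measurable, and we assume the same of the class in the next lemma.

**Lemma 1.** *Let $\mathcal G$ be a class of maps from $\mathbb R^d$ into a subset $T'$ of a Euclidean space that satisfies (E). For $v\in\mathcal G$ let $f_v(o):=\Phi(o,v(w))$, where $\Phi$ is measurable and*

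$$|\Phi(o,t)|\le F(o),\qquad|\Phi(o,t)-\Phi(o,t')|\le F(o)\,|t-t'|\qquad(t,t'\in T')$$

*for a bounded function $F$. If $\sup_v\|f_v\|\le\sigma$, then for every $\varepsilon>0$,*

$$\sqrt n\,E\sup_v|(P_n-P_0)f_v|\le\varepsilon\|F\|+C_\varepsilon\big(\sigma+n^{-1/2}\|F\|_\infty\big),$$

*where $C_\varepsilon$ depends only on $\varepsilon$ and the constants in (E).*

Lemma 1 concerns ordinary empirical means. The second-order part of the argument is the following lemma.

**Lemma 2.** *If condition 4 holds and $\beta_n\to0$, then*

$$\sqrt n\,E\sup_{\eta\in\mathcal H_n}|(P_n^2-P_0^2)D_\eta|\to0 .$$

### 3.3 Example: covariates with a boundary

Carone et al. [2014] ask that $g_0$ and $q_0$ be differentiable "almost surely". If this means (S), then $q_0$ decreases continuously to zero, and an estimator $q_n\ge\delta$ cannot be consistent. Their hypotheses are then incompatible, which is one reason to drop the consistency of $q_n$ as we have done. If it means differentiability at $P_0$-almost every point, then $q_0$ may jump at the boundary of $S$, and the assertion under 5b is false.

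**Proposition 1.** *There is a 2-TMLE with $W$ uniform on $[0,1]$, constant $g_0$, $q_n\equiv1$ and a smooth symmetric convolution kernel, for which conditions 1–4 and 5b hold with $m=1$, but $\sqrt n(\psi_n^*-\psi_0-P_nD^*)$ converges in probability to a positive constant.*

Theorem 1 supplies the correct statement under this second reading. For a convolution kernel with $\int K=1$ and $h_n\to0$, continuity of translation in $L^2(\mathbb R^d)$ gives $\beta_n\to0$ without any smoothness. Thus $\psi_n^*$ is asymptotically linear with influence function $D^*$ if and only if $R_3(\eta_n)+B_n(\eta_n)=o_P(n^{-1/2})$.

Condition 5b is again sufficient if one uses a boundary kernel, in the manner of Gasser and Müller [1979]. Let $S=[0,1]^d$, with $g_0,q_0\in C^{m+1}(S)$. Let $L$ be a bounded function supported on $[0,1]$ with $\int u^jL(u)\,du=1\{j=0\}$ for $0\le j\le m$. Take

$$k_n(w,w')=\prod_{j=1}^d h_n^{-1}L\big(s_j(w_j'-w_j)/h_n\big),$$

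where $s_j=1$ if $w_j\le1/2$ and $s_j=-1$ otherwise. For $h_n\le1/2$ the kernel window stays inside $S$, so Taylor's theorem gives $\beta_n=O(h_n^{m+1})$. Theorem 2 then applies, and $q_n$ can be both consistent and bounded below.

### 3.4 Selection of the bandwidth

The kernel in the original theorem is at least continuously differentiable. For such kernels the same proof accommodates a bandwidth chosen from the data.

**Proposition 2.** *Under (S) with $K$ continuously differentiable, Theorem 2 remains true when $h_n$ is random and $nh_n^{2d}\to\infty$ in probability.*

## 4 Concluding remarks

The efficiency of the kernel 2-TMLE follows from first-order empirical process theory and an average over sample splits. In the proofs of Theorems 1 and 2, bounded variation serves only to obtain (E). They therefore hold for any suitably measurable bounded nuisance class with that entropy bound. As in the original theorem, conditions 1 and 3 are imposed on the updated regression $Q_n^*$, and they must be checked for the estimator at hand.

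## References

C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arithmetica*, 167:143–171, 2015.

M. Carone, I. Díaz, and M.J. van der Laan. Higher-order targeted minimum loss-based estimation. *U.C. Berkeley Division of Biostatistics Working Paper Series*, Paper 331, 2014.

V.H. de la Peña and E. Giné. *Decoupling: from dependence to independence.* Springer, 1999.

I. Díaz, M. Carone, and M.J. van der Laan. Second-order inference for the mean of a variable missing at random. *The International Journal of Biostatistics*, 12(1), 2016.

C.R. Doss, G. Weng, L. Wang, I. Moscovice, and T. Chantarat. A nonparametric doubly robust test for a continuous treatment effect. arXiv:2202.03369, 2022.

T. Gasser and H.-G. Müller. Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation*, pages 23–68. Springer, 1979.

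R.D. Gill, M.J. van der Laan, and J.A. Wellner. Inefficient estimators of the bivariate survival function for three models. *Annales de l'Institut Henri Poincaré*, 31(3):545–597, 1995.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

A. McClean, S. Balakrishnan, E.H. Kennedy, and L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175, 2024.

J.M. Robins, L. Li, E. Tchetgen Tchetgen, and A.W. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. Institute of Mathematical Statistics, 2008.

J.M. Robins, L. Li, E. Tchetgen Tchetgen, and A.W. van der Vaart. Quadratic semiparametric von Mises calculus. *Metrika*, 69:227–247, 2009.

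L. van der Laan, A. Luedtke, and M. Carone. Doubly robust inference via calibration. arXiv:2411.02771, 2024.

M.J. van der Laan, Z. Wang, and L. van der Laan. Higher order targeted maximum likelihood estimation. arXiv:2101.06290, 2021.

A.W. van der Vaart and J.A. Wellner. *Weak convergence and empirical processes.* Springer, 1996.

A.W. van der Vaart and J.A. Wellner. A local maximal inequality under uniform entropy. *Electronic Journal of Statistics*, 5:192–203, 2011.

R. Vershynin. *High-dimensional probability.* Cambridge University Press, 2018.

Z. Wang and M.J. van der Laan. Higher-order efficient estimators: a review and simulation-based benchmark study. arXiv:2606.01674, 2026.

## Appendix: proofs of the lemmas, theorems and propositions

### Proof of Lemma 1

After rescaling, Theorem 2.1 of van der Vaart and Wellner [2011] reads as follows. Let $\mathcal F$ be a suitably measurable class with bounded envelope $G$. If $\|f\|<\rho\|G\|$ for all $f\in\mathcal F$ and some $\rho\in(0,1)$, then

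$$\sqrt n\,E\sup_{f\in\mathcal F}|(P_n-P_0)f|\le C\Big[\mathcal J(\rho)\|G\|+\frac{\mathcal J(\rho)^2\|G\|_\infty}{\rho^2\sqrt n}\Big].$$

Here $C$ is universal and

$$\mathcal J(\rho):=\sup_\Lambda\int_0^\rho\sqrt{1+\log N\big(s\|G\|_{L^2(\Lambda)},\mathcal F,L^2(\Lambda)\big)}\,ds,$$

with $\Lambda$ ranging over finitely supported probability measures.

We may assume $\sigma>0$. Take $G:=F+2\sigma/\rho$, so that $\|f_v\|<\rho\|G\|$. If $\nu$ is the $w$-marginal of $G^2d\Lambda/\Lambda G^2$, then

$$\|f_v-f_{v'}\|_{L^2(\Lambda)}\le\|G\|_{L^2(\Lambda)}\|v-v'\|_{L^2(\nu)} .$$

Hence (E) gives $\mathcal J(\rho)\le C\rho^{1-\alpha/2}$. The lemma follows on choosing $\rho$ so small that the coefficient of $\|G\|$ is at most $\varepsilon$. ∎

### Proof of Lemma 2

Write $h=h_n$ and $\gamma_n:=n^{-1/2}h^{-d}$, so that $\gamma_n\to0$. All suprema are over $\eta\in\mathcal H_n$.

*Step 1: reduction to one split.* Let $U_n$ denote the average over ordered pairs $(O_i,O_j)$ with $i\ne j$. Since $|D_\eta|\le Ch^{-d}$,

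$$\sqrt n\,|P_n^2D_\eta-U_nD_\eta|\le2n^{-1/2}\|D_\eta\|_\infty\le C\gamma_n .$$

Split $\{1,\dots,n\}$ into a set $I$ of size $\lfloor n/2\rfloor$ and its complement $J$, with empirical distributions $P_I$ and $P_J$. By symmetry, $U_n$ is the average of $P_I\otimes P_J$ over all such splits. The observations are exchangeable, so for any one fixed split,

$$E\sup|(U_n-P_0^2)D_\eta|\le E\sup|(P_I\otimes P_J-P_0^2)D_\eta| .$$

We apply Lemma 1 to each term of

$$P_I\otimes P_J-P_0^2=(P_I-P_0)\otimes P_J+P_0\otimes(P_J-P_0). \tag{A.1}$$

*Step 2: the first term.* Define the kernel smoothers

$$\tilde q(w):=P_J\,k_n(w,W),\qquad\tilde p(w):=P_J\,[A\,k_n(w,W)],$$

and put $\Delta:=\|\tilde q-q_0\|+\|\tilde p-p_0\|$. At each $w$, the smoothers have means $\mathcal K_nq_0(w)$ and $\mathcal K_np_0(w)$ and standard deviations at most $C\gamma_n$. Thus $E\Delta\le\beta_n+C\gamma_n\to0$.

The first term of (A.1), applied to $D_\eta$, is $(P_I-P_0)f_\eta$, where

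$$f_\eta:=\frac{a(y-Q)}{g^2q}\,(g\tilde q-\tilde p).$$

Conditionally on the observations in $J$, this has the form required by Lemma 1, with $F=C(|\tilde q|+|\tilde p|)$. We have $\|F\|\le C(1+\Delta)$ and $\|F\|_\infty\le Ch^{-d}$. Also $\|f_\eta\|\le C(\tau_n+\Delta)$, because

$$g\tilde q-\tilde p=q_0(g-g_0)+g(\tilde q-q_0)-(\tilde p-p_0).$$

Applying the lemma conditionally and taking expectations,

$$\sqrt n\,E\sup|(P_I-P_0)f_\eta|\le C\varepsilon(1+E\Delta)+C_\varepsilon(\tau_n+E\Delta+\gamma_n)=C\varepsilon+o(1).$$

*Step 3: the second term.* Integrating out $(a_1,y_1)$ and substituting $w_1=w+hu$ gives

$$\int D_\eta(o_1,o)\,dP_0(o_1)=\int_{|u|\le M}f_{\eta,u}(o)\,du,$$

where

$$f_{\eta,u}(o):=h^dk_n(w+hu,w)\Big[\frac{p_0\,(Q_0-Q)(g-a)}{g^2q}\Big](w+hu). \tag{A.2}$$

For fixed $u$, Lemma 1 applies to the translates $\eta(\cdot+hu)\in\mathcal H$, with $F$ equal to a constant. Since $p_0\le q_0\le M$,

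$$\|f_{\eta,u}\|^2\le C\int\big[q_0(Q-Q_0)^2\big](w+hu)\,dw\le C\tau_n^2 .$$

Therefore, uniformly in $u$,

$$\sqrt n\,E\sup|(P_J-P_0)f_{\eta,u}|\le C\varepsilon+C_\varepsilon(\tau_n+n^{-1/2}).$$

Integration over $|u|\le M$ shows that the second term of (A.1) also contributes at most $C\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### Proof of Theorem 1

By conditions 1–3, we can choose $\tau_n\to0$ so that, with probability tending to one, $\eta_n$ agrees on $S$ with a member of $\mathcal H_n$. By (2.1) and (2.2),

$$\psi_n^*-\psi_0=P_nD^*+R_2(\eta_n)+(P_n-P_0)(\varphi_{\eta_n}-\varphi_0).$$

The last term is $o_P(n^{-1/2})$ by Lemma 1, applied to $\{\varphi_\eta-\varphi_0:\eta\in\mathcal H_n\}$ with constant $F$ and $\sigma=C\tau_n$. This proves (3.1).

By (2.1) and (2.3),

$$R_2(\eta_n)=R_3(\eta_n)+B_n(\eta_n)+(P_n^2-P_0^2)D_{\eta_n},$$

and Lemma 2 gives (3.2). ∎

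### Proof of Theorem 2

By (3.1), it suffices to show that 5b implies 5a. Under (S), Taylor's theorem and the vanishing moments of $K$ give, for $f\in\{q_0,p_0\}$,

$$|\mathcal K_nf(w)-f(w)|=\Big|\int K(u)\,[f(w-h_nu)-f(w)]\,du\Big|\le Ch_n^{m+1}.$$

Hence $\beta_n\le Ch_n^{m+1}$. This is the only use of (S).

Passing to subsequences, we may assume that $h_n$ either tends to zero or is bounded away from zero. In the first case, 5a follows from (3.2), (2.4) and 5b. In the second, 5b gives directly $|R_2(\eta_n)|\le C\|Q_n^*-Q_0\|=o_P(n^{-1/2})$. ∎

### Proof of Proposition 1

Let $W$, $A$ and $Y$ be independent, with $W$ uniform on $[0,1]$ and $A$, $Y$ Bernoulli$(1/2)$. Let $K$ be a smooth symmetric probability density supported on $[-1,1]$, with distribution function $\kappa$. Then $\bar\kappa:=\int_0^1\kappa$ lies in $[1/2,1)$. Take $h=n^{-1/4}$ and $\lambda=n^{-1/8}$, so that $\lambda^2h=n^{-1/2}$. For $t\in[0,1]$, define $\eta^t=(Q^t,g_n,1)$ by

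$$g_n:=\tfrac12+\lambda1_{[0,2h)},\qquad Q^t:=\tfrac12+\lambda\big(1_{[0,h)}-t\,1_{[h,2h)}\big)+c_t .$$

The constant $c_t$ is chosen to solve the first score equation, $P_n[A(Y-Q^t)/g_n]=0$. It is affine in $t$, and $\sup_t|c_t|=O_P(n^{-1/2}+\lambda h)=O_P(\lambda h)$.

We have $\mathcal K_np_0=\frac12\mathcal K_nq_0$, and for large $n$, $\mathcal K_nq_0(w)=\kappa(w/h)$ on $[0,2h)$. Direct integration in (2.3) and in the definition of $R_2$ gives, uniformly in $t$,

$$\sqrt n\,P_0^2D_{\eta^t}=2(t-\bar\kappa)+o_P(1),\qquad\sqrt n\,R_2(\eta^t)=2(1-t)+o_P(1).$$

Here $nh^2\to\infty$ and $\beta_n=O(h^{1/2})$. With probability tending to one, every $\eta^t$ agrees on $S$ with a member of $\mathcal H_n$ for $\tau_n=\lambda$. By Lemma 2, the first expansion therefore also holds for the affine function $t\mapsto\sqrt n\,P_n^2D_{\eta^t}$. With probability tending to one this function has a root $t_n\in(0,1)$, and $t_n\to\bar\kappa$ in probability.

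Use $Q^{t_n}$ as the initial estimator. Both scores of the logistic update vanish at zero and its log-likelihood is concave, so the update leaves $Q^{t_n}$ unchanged. Conditions 1–4 hold. So does 5b, since

$$R_3(\eta^{t_n})=\frac{2\lambda}{1+2\lambda}R_2(\eta^{t_n})=o_P(n^{-1/2}),\qquad h^2\|Q^{t_n}-Q_0\|=o_P(n^{-1/2}).$$

By (3.1), however, $\sqrt n(\psi_n^*-\psi_0-P_nD^*)\to2(1-\bar\kappa)>0$ in probability. ∎

### Proof of Proposition 2

Expansion (3.1) does not involve the kernel, so only 5b needs an argument. Choose deterministic $\ell_n\le b_n\to0$ such that

$$n\ell_n^{2d}\to\infty,\qquad P(h_n\ge\ell_n)\to1,\qquad(h_n/b_n)^{m+1}\|Q_n^*-Q_0\|=o_P(n^{-1/2}).$$

This is possible by letting $n\ell_n^{2d}$ grow and $b_n$ decrease slowly enough. On the event $h_n>b_n$, the bound $|R_2(\eta_n)|\le C\|Q_n^*-Q_0\|$ suffices. The Taylor bound and (2.4) hold for every bandwidth. It therefore remains to prove Lemma 2 with an additional supremum over $h\in[\ell_n,b_n]$. Step 1 is unchanged, with $\gamma_n:=n^{-1/2}\ell_n^{-d}$.

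For Step 2, let $Z_\eta(h)$ be the first term of (A.1) applied to $D_\eta$ at bandwidth $h$. Step 2 already controls $Z_\eta(\ell_n)$. The quantity $hZ_\eta'(h)$ is the same expression with $K$ replaced by $\dot K(u):=-dK(u)-u\cdot\nabla K(u)$, which integrates to zero. Since $q_0$ and $p_0$ are Lipschitz, the corresponding envelope satisfies $E\|F\|\le C(h+n^{-1/2}h^{-d})$. Lemma 1 with $\varepsilon=1$ and $\sigma=\|F\|$ then gives

$$\sqrt n\,E\sup_{\eta,h}|Z_\eta(h)-Z_\eta(\ell_n)|\le C\int_{\ell_n}^{b_n}(h+n^{-1/2}h^{-d})\,\frac{dh}{h}\le C(b_n+\gamma_n)\to0 .$$

For Step 3, conditions 1 and 3 make $Q_0$ an $L^2(P_0)$-limit of members of $\mathcal V$ whose measures are supported on a fixed box. By Helly's selection theorem, applied to the positive and negative parts of these measures, $Q_0$ has a version in $\mathcal V$. The Lipschitz translates $p_0(\cdot+z)$, $|z|<1$, have covering numbers $O(\varepsilon^{-d})$ in the supremum norm. Thus the bounded class

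$$\{(\eta,Q_0,p_0)(\cdot+z):\eta\in\mathcal H_n,\ |z|<1\}$$

satisfies (E), and by right-continuity its suprema can be restricted to rational $z$. The leading factor in (A.2) is now $K(u)$, and $|hu|\le Mb_n<1$ for large $n$. Lemma 1, applied to this class with constant $F$ and $\sigma=C\tau_n$, gives the bound of Step 3 with the supremum over $h$ included. ∎
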